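# Wasserstein distances on unknown submanifolds: an unavoidable logarithm for kernel metrics and a threshold at $q=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely an Integral Probability Metric (IPM) given by an $L^q$ norm of features can follow the Wasserstein distance $W_q$, for $1<q<\infty$. The measures have smooth densities, bounded from below, on connected closed $d$-dimensional submanifolds, with a fixed and sufficiently large regularity bound. On one known submanifold, a negative Sobolev norm is equivalent to $W_q$. We prove that when the submanifold varies, an equivalent IPM of this kind exists if and only if $q<2$. For $q=2$, which includes Maximum Mean Discrepancies, the smallest possible loss at scale $\epsilon$ is of order $\sqrt{\log(1/\epsilon)}$, and a Riesz kernel attains it. For $q>2$, we place the optimal power of the logarithm between $1/q$ and $1/2$. The obstruction is specific to IPMs, since the same class admits a nonlinear bi-Lipschitz embedding into $L^q$.

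**Keywords:** integral probability metrics, maximum mean discrepancy, manifold data, Radon transform, lower bound.

## 1 Introduction

Wasserstein distances are a natural way to compare distributions that live on different low-dimensional sets. They are costly to evaluate, and are often replaced by an Integral Probability Metric
$$d_{\mathcal D}(\mu,\nu)=\sup_{h\in\mathcal D}\Big|\int h\,d\mu-\int h\,d\nu\Big|.$$
One then needs to know how much the replacement loses. For $\beta$-smooth densities on $(\beta+1)$-smooth closed submanifolds, Stéphanovitch (2024), extending Stéphanovitch et al. (2023), proved interpolation inequalities between Hölder IPMs. For the Hölder ball $\mathcal D=\mathcal H^\eta_1$ with $\eta>1$, they give
$$W_1\le C\log(1+1/d_{\mathcal D})^{C_2}\,d_{\mathcal D}^{\frac{\beta+1}{\beta+\eta}}.\tag{1}$$
The power is optimal for Hölder balls and is the same as in full dimension. The logarithm comes from the use of wavelets.

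This paper studies how far (1) can be improved by changing the discriminators. We consider the IPMs whose supremum is an $L^q$ norm of mean features. They include Maximum Mean Discrepancies (MMDs), Sobolev IPMs and weighted $\ell^q$ norms of wavelet coefficients. The best conceivable outcome is an IPM that is dominated by a Wasserstein distance and controls it with power one and no logarithm. For densities bounded above and below on a fixed connected manifold, the norm of $W^{-1,q}$ does this for $W_q$, $1<q<\infty$. See Loeper (2006), Peyre (2018), Ledoux (2017) and Divol (2022) for comparisons of this type, and Niles-Weed and Berthet (2022) for Besov versions.

We show that on unknown submanifolds this outcome is possible exactly when $q<2$. In particular, power one can be reached by a kernel, but every kernel pays a logarithm, whether or not it is smooth or translation invariant. We determine the exact power of that logarithm.

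The closest earlier study of kernels is that of Vayer and Gribonval (2023). Their positive results give powers smaller than one, for instance for smooth Lebesgue densities. Their obstructions use unbounded models, discrete measures or transfers of mass between disjoint supports, none of which occurs here. Letrouit and Mérigot (2026) and Pegoraro (2026) study embeddings and inverse bounds for large sets of measures. Park and Slepčev (2023) compare sliced Wasserstein distances with Sobolev norms for Lebesgue densities, and Leeb (2025) studies sliced Cramér metrics, of which our IPM for $q<2$ is a $d$-dimensional version. The non-embeddability theorems of Naor and Schechtman (2007) and Andoni et al. (2018) apply to nonlinear maps. No such obstruction exists in our model (Proposition 4).

Section 2 gives the setting and the results. Section 3 derives the main theorems from a few intermediate statements. Section 4 identifies an optimal kernel, and Section 5 illustrates the threshold on two circles. The intermediate statements are proved in the appendices.

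## 2 Preliminaries and main results

### 2.1 Setting

Fix integers $1\le d<p$, a smoothness $\beta\ge1$, and $K\ge K_0$, where $K_0=K_0(d,p,\beta)$ is chosen in Section 3.1. We write $\mathcal H^\beta_K$ for the Hölder ball of radius $K$.

**Definition 1.** The model $\mathcal F$ consists of the probability measures $\mu$ with the following properties.

- The support is a connected closed $d$-dimensional submanifold $\mathcal M\subset B(0,K)\subset\mathbb R^p$.
- For each $x\in\mathcal M$, the orthogonal projection of $\mathcal M\cap B(x,1/K)$ to the tangent space $T_x\mathcal M$ is a diffeomorphism onto its image, with inverse in $\mathcal H_K^{\beta+1}$.
- The density with respect to the volume measure belongs to $\mathcal H^\beta_K$ and is at least $1/K$.

This is the model of Stéphanovitch (2024) with connectedness added. Our lower bounds hold a fortiori without it. The upper bounds need it: moving a mass $t$ between two components costs $W_q\asymp t^{1/q}$, while an IPM is linear in $t$.

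For a class $\mathcal D$ of locally bounded Borel functions and a compactly supported finite signed measure $\sigma$, put $\|\sigma\|_{\mathcal D}=\sup_{h\in\mathcal D}|\int h\,d\sigma|\in[0,\infty]$.

**Definition 2.** We call $d_{\mathcal D}$ an *$L^q$-IPM* if there is a linear map $T$, from the measures $\sigma$ of total mass zero with $\|\sigma\|_{\mathcal D}<\infty$ to some space $L^q(\Omega)$, such that $\|T\sigma\|_{L^q}=\|\sigma\|_{\mathcal D}$.

The MMD of any locally bounded Borel kernel is an $L^2$-IPM. So are the energies of singular kernels such as the Riesz kernels.

### 2.2 Main results

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,p,\beta,K,q$. We say that $\kappa\ge0$ is *$q$-admissible* if there are an $L^q$-IPM and a constant $L$ such that, for all pairs in $\mathcal F$,
$$d_{\mathcal D}\le L\,W_q\qquad\text{and}\qquad W_q\le L\log(2+1/d_{\mathcal D})^{\kappa}\,d_{\mathcal D}.\tag{2}$$
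The last expression is read as $0$ when $d_{\mathcal D}=0$.

**Theorem 1.**

1. *If $1<q<2$, then $\kappa=0$ is $q$-admissible.*
2. *If $q=2$, then $\kappa$ is $q$-admissible if and only if $\kappa>1/2$.*
3. *If $2<q<\infty$, then every $\kappa>1/2$ is $q$-admissible, and no $\kappa\le1/q$ is.*

The negative statements follow from one inequality, valid for every $L^q$-IPM with $q\ge2$. With $\mu,\nu$ ranging over $\mathcal F$, set
$$\omega_s(t)=\inf\{d_{\mathcal D}(\mu,\nu):W_s(\mu,\nu)\ge t\},\qquad \Lambda(\epsilon)=\sup\frac{d_{\mathcal D}(\mu,\nu)}{\max(W_\infty(\mu,\nu),\epsilon)}.$$

**Theorem 2.** *Let $2\le q<\infty$. There are constants $C$ and $t_1\in(0,1/2)$ such that every $L^q$-IPM satisfies*
$$\int_\epsilon^{t_1}\Big(\frac{\omega_q(t)}{t}\Big)^q\frac{dt}{t}\le C\,\Lambda(\epsilon)^q,\qquad 0<\epsilon<t_1.$$
*For $q=2$, the same holds with $\omega_1$ in place of $\omega_2$.*

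Thus no MMD satisfies even $W_1\lesssim \mathrm{MMD}\lesssim W_\infty$ on $\mathcal F$. To match this bound, define
$$\mathcal R(\mu,\nu)^2=\int_{\mathbb R^p}|\hat\mu(\xi)-\hat\nu(\xi)|^2\,|\xi|^{d-p-2}\,d\xi .$$
This is an $L^2$-IPM. Up to a constant, it is the classical energy of $\mu-\nu$ for the kernel $-|x-x'|$ if $d=1$, $-\log|x-x'|$ if $d=2$, and $|x-x'|^{2-d}$ if $d\ge3$.

**Theorem 3.** *On $\mathcal F$,*
$$c\,W_2\le\mathcal R\le C\,W_2\sqrt{\log(2+1/W_2)}.$$
*Conversely, suppose that an $L^2$-IPM satisfies $W_1\le d_{\mathcal D}\le W_\infty\, b(W_\infty)$ on $\mathcal F$, where $b$ is nonincreasing and $t\,b(t)$ is nondecreasing. Then $b(\epsilon)\ge c\sqrt{\log(1/\epsilon)}$ for $\epsilon\le t_1^2$.*

The logarithm is a price for linearity in the measure.

**Proposition 4.** *For every $1<q<\infty$, the metric space $(\mathcal F,W_q)$ has a bi-Lipschitz embedding into an $L^q$ space.*

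### 2.3 Sobolev norms and additional notations

Let $q'=q/(q-1)$ and $\hat\sigma(\xi)=\int e^{-i\xi\cdot x}d\sigma(x)$. On a $d$-dimensional Euclidean space, put
$$\|\varphi\|_{1,q'}=\|\varphi\|_{q'}+\|\nabla\varphi\|_{q'},\qquad \|\tau\|_{-1,q}=\|(1-\Delta)^{-1/2}\tau\|_q .$$
The second norm is equivalent to the dual of the first (Stein, 1970, Chapter V). For smooth $\varphi$ we use the inequality (Hajłasz, 1996)
$$|\varphi(y)-\varphi(y')|\le C|y-y'|\,\big(\varphi^*(y)+\varphi^*(y')\big),\qquad\|\varphi^*\|_{q'}\le C\|\varphi\|_{1,q'},\tag{3}$$
where $\varphi^*$ is the sum of $|\varphi|$ and the Hardy–Littlewood maximal function of $|\nabla\varphi|$.

We write $\pi_E$ for the orthogonal projection onto a subspace $E$, $dE$ for the uniform probability on $d$-dimensional subspaces, and $\mathbb H$ for the Hausdorff distance. The following standard facts hold uniformly for $\mu\in\mathcal F$ with support $\mathcal M$ (see Stéphanovitch, 2024, Appendices A.1 and B.1, for the geometry).

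- **(G1)** All balls satisfy $\mu(B(x,r))\le Cr^d$. If $x\in\mathcal M$ and $r\le1$, then $\mu(B(x,r))\ge cr^d$. Hence two supports satisfy $\mathbb H^{d+1}\le CW_1$.
- **(G2)** For $x,x'\in\mathcal M$, $\operatorname{dist}(x'-x,T_x\mathcal M)\le C|x'-x|^2$.
- **(G3)** In $B(x,c)$, with $x\in\mathcal M$, the manifold is the graph over $T_x\mathcal M$ of a map with $C^2$ norm at most $C$.
- **(G4)** For smooth $\varphi$, $\|\varphi-\int\varphi\,d\mu\|_{L^{q'}(\mu)}\le C\|\nabla\varphi\|_{L^{q'}(\mu)}$.

The last fact follows by chaining the Euclidean Poincaré inequality along a bounded number of overlapping charts. It is the only place where connectedness enters.

## 3 Walk-through of the proofs of Theorems 1 and 2

### 3.1 The lower bound

We work in $\mathbb R^{d+1}\subset\mathbb R^p$. An IPM dominated by $W_\infty$ has a bounded response when a flat disc is pushed along its normal. By Radon inversion, a ripple of the density on one hyperplane is a superposition of normal pushes of other hyperplanes. For $q\ge2$, the responses to ripples of all wavelengths must share this one bound.

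#### 3.1.1 An inequality for the Radon transform

Fix a nonzero radial $g\in C_c^\infty(B(0,1))$ whose integral over hyperplanes through the origin is zero. For $\theta,e\in S^d$, let
$$R\Psi(\theta,t)=\int_{x\cdot\theta=t}\Psi,\qquad I_r(e,x)=\frac1r\int_{e^\perp}\Psi(x+y)\,g(y/r)\,dy .$$

**Lemma 5.** *Let $2\le q<\infty$ and $\Psi\in C_c^\infty(\mathbb R^{d+1};L^q(\Omega))$. Then*
$$\int_0^\infty\!\!\int_{S^d}\!\int_{\mathbb R^{d+1}}\|I_r(e,x)\|^q\,dx\,de\,\frac{dr}{r^{d+1}}\le C\int_{S^d}\!\int_{\mathbb R}\|\partial_tR\Psi(\theta,t)\|^q\,dt\,d\theta .$$

Appendix A.1 proves this by interpolating between Plancherel's identity and filtered backprojection (see Helgason, 2011, for both).

#### 3.1.2 From an IPM to a smooth feature map

Fix a smooth connected closed hypersurface of $\mathbb R^{d+1}$ containing a flat disc of radius $3$ centred at the origin. Let $\mu_\flat$ be its uniform probability measure. For a hyperplane $P$ meeting $B(0,2)$, move the hypersurface rigidly so that the disc lies in $P$, centred at the point of $P$ nearest to the origin. Call the resulting measure $\mu_P$.

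Let $\lambda_P$ be Lebesgue measure on $P$, and let $m=\lfloor\beta\rfloor+1$. We take $\|\psi\|_{C^m}$ to be the largest supremum norm of a derivative of order at most $m$. For $\psi\in C_c^\infty(B(0,2))$, set
$$\mu_{P,\psi}=\Big(1-\int_P\psi\Big)\mu_P+\psi\lambda_P .$$
Choose $c_0$ and $K_0$ so that, whenever $\|\psi\|_{C^m}\le c_0$, all translates of $\mu_{P,\psi}$ by vectors of length at most $1$ belong to $\mathcal F$. Normalise $g$ so that $\|g\|_{C^m}=c_0$.

**Lemma 6.** *Let $d_{\mathcal D}$ be an $L^q$-IPM, let $\epsilon\le1/2$, and suppose $\Lambda=\Lambda(\epsilon)<\infty$. There is $\Psi\in C_c^\infty(B(0,1);L^q(\Omega))$ with $\|\partial_tR\Psi\|\le C\Lambda$ everywhere, such that*
$$d_{\mathcal D}(\mu_{P,\psi},\mu_P)\le\Big\|\int_P\psi\Psi\Big\|+C\Lambda\epsilon$$
*whenever $\psi\in C_c^\infty(B(0,1/2))$, $\|\psi\|_{C^m}\le c_0$ and $\int_P\psi=0$.*

The proof, in Appendix A.2, requires no smoothness or symmetry of the discriminators.

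#### 3.1.3 Proof of Theorem 2

Assume $\Lambda<\infty$ and take $\Psi$ from Lemma 6. Let $r\le1/8$, $|x|\le1/8$ and $P=x+e^\perp$, and put $g_{r,x}=r^mg((\cdot-x)/r)$.

Test $\mu_{P,g_{r,x}}-\mu_P$ against $g((\cdot-x)/r)$. The integral equals $cr^{m+d}$. The test function is $C/r$-Lipschitz and is supported in a ball of mass at most $Cr^d$ under both measures. Hölder's inequality for an optimal coupling therefore bounds the integral by $Cr^{-1+d/q'}W_q$. Hence
$$W_q(\mu_{P,g_{r,x}},\mu_P)\ge t:=c\,r^{m+1+d/q}.$$
Lemma 6 gives $\omega_q(t)\le r^{m+1}\|I_r(e,x)\|+C\Lambda\epsilon$. Taking $q$-th powers and averaging in $x$ and $e$, we get
$$\Big(\frac{\omega_q(t)}t\Big)^q\le Cr^{-d}\iint\|I_r(e,x)\|^q\,dx\,de+C\Big(\frac{\Lambda\epsilon}{t}\Big)^q.\tag{4}$$
Integrate against $dt/t$, a constant multiple of $dr/r$, over the range $t\ge\epsilon$, $r\le1/8$. The first term contributes at most $C\Lambda^q$ by Lemmas 5 and 6. The second also contributes at most $C\Lambda^q$.

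Now let $q=2$. Choose $n\asymp r^{-d}$ points $y_i\in e^\perp\cap B(0,1/8)$ at mutual distances at least $2r$. Averaging over signs in a Hilbert space, we find $s_i=\pm1$ with
$$\Big\|\sum_is_iI_r(e,x+y_i)\Big\|^2\le\sum_i\|I_r(e,x+y_i)\|^2 .$$
Let $\psi=\sum_is_ig_{r,x+y_i}$. Testing against the $C$-Lipschitz function $r^{1-m}\psi$ gives $W_1(\mu_{P,\psi},\mu_P)\ge t:=cr^{m+1}$. Apply Lemma 6, square, and average in $x$ and $e$. This yields (4) with $\omega_1$ in place of $\omega_2$, and we conclude as before. ∎

### 3.2 The upper bounds

#### 3.2.1 Linearisation near one submanifold

Fix $\mu_0\in\mathcal F$ with support $\mathcal M_0$, and a small $r>0$. Let $(x_i)$ be a maximal $r/2$-separated subset of $\mathcal M_0$. Choose smooth functions $0\le\chi_i\le1$, supported in $B(x_i,r)$, whose sum is $1$ within distance $r/4$ of $\mathcal M_0$. Their number and their derivatives can be bounded independently of $\mu_0$.

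Let $E_i$ be any $d$-dimensional subspace with $\|\pi_{E_i}-\pi_{T_{x_i}\mathcal M_0}\|\le r$. Write $x=x_i+(y,z)$ with $y\in E_i$ and $z\in E_i^\perp$. For a linear map $A:E_i^\perp\to E_i$, set
$$\pi_{i,A}(x)=y+Az,\qquad n_{i,A}(\sigma)=\|(\pi_{i,A})_\#(\chi_i\sigma)\|_{-1,q},$$
$$S(\sigma)^q=\sum_i\Big(n_{i,0}(\sigma)^q+\int_{\|A\|\le1}n_{i,A}(\sigma)^q\,dA\Big).$$

**Proposition 7.** *Let $1<q<\infty$. There are constants $r,t_0>0$ such that, for all choices above and all $\mu,\nu\in\mathcal F$ within $W_q$-distance $t_0$ of $\mu_0$,*
$$c\,W_q(\mu,\nu)\le S(\mu-\nu)\le C\,W_q(\mu,\nu).$$

The proof is in Appendix B. It follows Stéphanovitch (2024) in separating a distance between supports from a distance between densities. The tilt $A$ turns a normal displacement into a tangential one, which the norm of $W^{-1,q}$ detects without loss.

#### 3.2.2 Averaging over projections when $q<2$

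The projections above depend on $\mathcal M_0$. To remove this dependence we use all of them:
$$N_q(\sigma)^q=\int\|(\pi_E)_\#\sigma\|_{-1,q}^q\,dE .$$
This is an $L^q$-IPM. If $G$ is the integrable kernel of $(1-\Delta)^{-1/2}$, its discriminators are the functions $x\mapsto\iint a(E,y)G(y-\pi_Ex)\,dy\,dE$, with $a$ bounded and $\|a\|_{q'}\le1$.

**Lemma 8.** *If $1<q<2$, then $N_q(\mu-\nu)\le CW_q(\mu,\nu)$ on $\mathcal F$.*

**Lemma 9.** *Let $1<q\le2$ and let $\sigma$ be a finite signed measure on $B(0,K)$. For smooth $\psi$ and $\chi\in C_c^\infty(\mathbb R^p)$,*
$$\Big|\int\psi\,d\sigma\Big|\le C\|\psi\|_{C^{p+2}}N_q(\sigma),\qquad N_q(\chi\sigma)\le C_\chi N_q(\sigma),$$
*where $C_\chi$ depends on $\chi$ only through bounds on finitely many derivatives.*

These lemmas are proved in Appendices C.1 and C.2. The first controls the folds of the projected manifold. The second rules out cancellations between distant parts of it.

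#### 3.2.3 Dyadic scales when $q\ge2$

Let $\varrho$ be a smooth even probability density supported in the unit ball of $\mathbb R^p$. For $j\ge0$, put $\varrho_j=2^{jp}\varrho(2^j\cdot)$ and
$$b_j(\sigma)=2^{-j(1+(p-d)/q')}\,\|\sigma*\varrho_j\|_{L^q(\mathbb R^p)}.$$

**Lemma 10.** *Let $2\le q<\infty$, $\mu,\nu\in\mathcal F$ and $b_j=b_j(\mu-\nu)$. Then*
$$b_j\le C\min(W_q,2^{-j}),\qquad W_q\le C\Big(\sum_jb_j^2\Big)^{1/2}.$$

Appendix C.3 deduces the second inequality from Proposition 7.

### 3.3 Proof of Theorem 1

Write $\sigma=\mu-\nu$. We first show that
$$W_q(\mu,\nu)\le CN_q(\sigma),\qquad 1<q\le2.\tag{5}$$
Mollifying a Lipschitz test function and using Lemma 9 gives $W_1\le C\delta+C_\delta N_q(\sigma)$ for every $\delta>0$. Since $W_q^q\le(2K)^{q-1}W_1$, this proves (5) when $W_q>t_0$.

Otherwise, apply Proposition 7 with $\mu_0=\nu$. The allowed subspaces $E_i$ have probability at least $c$, so one of them satisfies $n_{i,0}(\sigma)\le CN_q(\chi_i\sigma)$. Up to a translation, $\pi_{i,A}$ is the orthogonal projection onto the graph of $A^\top$, followed by a linear map with singular values in $[1,\sqrt2]$. These graphs form a standard chart of the Grassmannian, in which $dE$ has a density bounded below on $\{\|A\|\le1\}$. Thus $S(\sigma)\le C\sum_iN_q(\chi_i\sigma)\le CN_q(\sigma)$, which proves (5). With Lemma 8, this gives part 1.

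Now let $q\ge2$ and $\kappa>1/2$. Put $\alpha=\kappa-1/2+1/q$ and consider the $L^q$-IPM
$$d_{\mathcal D}^q=\sum_j(1+j)^{-\alpha q}\,b_j^q .$$
Since $\alpha q>1$, Lemma 10 gives $d_{\mathcal D}\le LW_q$. In the second inequality of that lemma, the terms $j\ge J$ can be absorbed in the left side, for some $J\le C\log(2+1/W_q)$. By Hölder's inequality,
$$W_q\le C\Big(\sum_{j<J}b_j^2\Big)^{1/2}\le CJ^{1/2-1/q+\alpha}\,d_{\mathcal D}=CJ^\kappa d_{\mathcal D}.$$
As $1/W_q\le L/d_{\mathcal D}$, this proves (2).

Conversely, suppose that (2) holds with $q\ge2$. Then $\Lambda(\epsilon)\le L$ for all $\epsilon$. Inverting the second inequality gives $\omega_q(t)\ge c_{L,\kappa}\,t\log(1/t)^{-\kappa}$ for small $t$. By Theorem 2, the function $t^{-1}\log(1/t)^{-\kappa q}$ is integrable at $0$, so $\kappa>1/q$. ∎

## 4 A direct application: an optimal kernel on unknown submanifolds

### 4.1 Proof of Theorem 3

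The Fourier transform of $(\pi_E)_\#\sigma$ is the restriction of $\hat\sigma$ to $E$. Polar coordinates give
$$N_2(\sigma)^2=c\int|\hat\sigma(\xi)|^2\,\frac{|\xi|^{d-p}}{1+|\xi|^2}\,d\xi\le C\,\mathcal R(\mu,\nu)^2,$$
so (5) yields $\mathcal R\ge cW_2$.

For $|\xi|\le1$ we use $|\hat\sigma(\xi)|\le|\xi|W_2$. For $2^{j-1}<|\xi|\le2^j$ we use $\hat\varrho_j(\xi)\ge\cos1$. By Plancherel's identity and Lemma 10,
$$\mathcal R^2\le CW_2^2+C\sum_jb_j^2\le CW_2^2\log(2+1/W_2).$$

Under the assumptions of the converse, $\omega_1(t)\ge t$ and $\Lambda(\epsilon)\le b(\epsilon)$. Theorem 2 then gives $\log(t_1/\epsilon)\le Cb(\epsilon)^2$. ∎

### 4.2 Discussion

The optimal kernel depends on the intrinsic dimension but not on $\beta$. For curves it gives the usual energy distance. For $d\ge2$ it is singular on the diagonal, so Theorem 3 compares elements of $\mathcal F$ and says nothing about empirical measures.

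We have not determined the optimal power of the logarithm for $q>2$. Theorem 1 only places it in $[1/q,1/2]$.

## 5 An example to get some intuition on the threshold

Let $\mu$ and $\nu$ be uniform on the concentric circles of radii $1$ and $1+\epsilon$ in $\mathbb R^2$. Then $W_q(\mu,\nu)=\epsilon$ for every $q$. On any line, the distribution functions of the two projections differ by
$$\frac1\pi\Big|\arcsin y-\arcsin\frac y{1+\epsilon}\Big|\asymp\frac{\epsilon|y|}{\sqrt{1-|y|+\epsilon}}\qquad(|y|\le1),$$
and by $O(\sqrt\epsilon)$ for $1\le|y|\le1+\epsilon$. For measures of mass zero on a bounded interval, $\|\cdot\|_{-1,q}$ is equivalent to the $L^q$ norm of the distribution function. Hence
$$N_q(\mu-\nu)\asymp\epsilon\Big(\int_0^1\frac{ds}{(s+\epsilon)^{q/2}}\Big)^{1/q}\asymp\begin{cases}\epsilon& q<2,\\ \epsilon\sqrt{\log(1/\epsilon)}& q=2,\\ \epsilon^{1/2+1/q}& q>2.\end{cases}$$

The excess comes from the two points where the fibres of the projection are tangent to the circle. If the manifold is approximately known, such tangencies can be avoided, as in Proposition 7. If it is unknown, a discriminator that varies along one manifold has level sets tangent to another. Theorem 2 shows that for $q\ge2$, no $L^q$-IPM escapes this conflict.

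## References

- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.
- A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.* 51, 2018.
- V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields* 183, 2022.
- P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Anal.* 5, 1996.
- S. Helgason. *Integral Geometry and Radon Transforms*. Springer, 2011.
- M. Ledoux. On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI* 457, 2017.
- W. Leeb. On sliced Cramér metrics. arXiv:2508.02678, 2025.
- C. Letrouit and Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.
- G. Loeper. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.* 86, 2006.
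- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.
- A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.* 37, 2007.
- J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50, 2022.
- S. Park and D. Slepčev. Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134, 2023.
- M. Pegoraro. Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715, 2026.
- R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018.
- E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
- A. Stéphanovitch. Integral Probability Metrics on submanifolds: interpolation inequalities and optimal inference. arXiv:2406.01268, 2024.
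- A. Stéphanovitch, E. Aamari and C. Levrard. Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613, 2023.
- T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *J. Mach. Learn. Res.* 24, 2023.

## Appendix A. Proofs for the lower bound (Section 3.1)

### A.1 Proof of Lemma 5

Suppose first that $\Psi$ is scalar. The Fourier transform of the restriction of $g$ to $e^\perp$ has the form $a(|\xi|)$, where $a$ is an even Schwartz function with $a(\tau)=O(\tau^2)$ at $0$. Define $k$ by
$$\hat k(\tau)=\frac{|\tau|^d\,a(\tau)}{i\tau}.$$
Since $\hat k$ and its derivative are square integrable, $k\in L^1(\mathbb R)$. Put $k_h=h^{-1}k(\cdot/h)$ and $s=s(e,\theta)=\sqrt{1-(e\cdot\theta)^2}$. Spherical coordinates show that $\int_{S^d}s^{1-d}\,d\theta<\infty$.

For bounded compactly supported $u(\theta,t)$, let
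$$Ju(r,e,x)=\int_{S^d}s^{1-d}\,\big(k_{rs}*u(\theta,\cdot)\big)(x\cdot\theta)\,d\theta .$$
Then $\|Ju\|_\infty\le C\|u\|_\infty$. With $\hat u$ the Fourier transform in $t$,
$$Ju=\frac1{2\pi}\int_{S^d}\!\int_{\mathbb R}\hat u(\theta,\tau)\,\frac{r^{d-1}|\tau|^d\,a(rs\tau)}{i\tau}\,e^{i\tau x\cdot\theta}\,d\tau\,d\theta.\tag{6}$$

If $u=\partial_tR\Psi$, then $\hat u(\theta,\tau)=i\tau\hat\Psi(\tau\theta)$. The Fourier transform of $I_r(e,\cdot)$ at $\tau\theta$ is $r^{d-1}a(rs\tau)\hat\Psi(\tau\theta)$. Fourier inversion in polar coordinates therefore gives $Ju=2(2\pi)^dI_r(e,x)$.

For general $u$, apply Plancherel's identity in $\mathbb R^{d+1}$ to the parts $\tau>0$ and $\tau<0$ of (6):
$$\int|Ju|^2dx\le C\iint|\hat u(\theta,\tau)|^2\,r^{2d-2}|\tau|^{d-2}a(rs\tau)^2\,d\tau\,d\theta .$$
For each $\theta$ and $\tau\ne0$,
$$\int_{S^d}\!\int_0^\infty r^{2d-2}|\tau|^{d-2}a(rs\tau)^2\frac{dr}{r^{d+1}}\,de=\int_{S^d}s^{2-d}\,de\int_0^\infty v^{d-3}a(v)^2\,dv,$$
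which is a finite constant. So $J$ is bounded from $L^2(dt\,d\theta)$ to $L^2(r^{-d-1}dr\,de\,dx)$. The Riesz–Thorin theorem proves the scalar case.

For vector-valued $\Psi$, the range is separable. There are therefore averaging operators over finite families of disjoint subsets of $\Omega$ of finite measure that converge to the identity on the closed span of the range. They are contractions of $L^q(\Omega)$. Apply the scalar inequality to each average, sum with the measures of the sets as weights, and use Fatou's lemma. ∎

### A.2 Proof of Lemma 6

Write $[\sigma]=\sigma-\sigma(\mathbb R^{d+1})\mu_\flat$, and let $\tau_z$ be translation by $z$. We have
$$[\psi\lambda_P]=(\mu_{P,\psi}-\mu_P)+\Big(\int_P\psi\Big)(\mu_P-\mu_\flat),$$
$$\tau_z(\psi\lambda_P)-\psi\lambda_P=(\tau_z\mu_{P,\psi}-\mu_{P,\psi})-\Big(1-\int_P\psi\Big)(\tau_z\mu_P-\mu_P).$$
The $d_{\mathcal D}$-diameter of $\mathcal F$ is at most $2K\Lambda$, and $W_\infty(\tau_z\mu,\mu)\le|z|$. By homogeneity, for $\psi\in C_c^\infty(B(0,2))$ and $|z|\le\epsilon$,
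$$\|[\psi\lambda_P]\|_{\mathcal D}\le C\Lambda\|\psi\|_{C^m},\qquad\|\tau_z(\psi\lambda_P)-\psi\lambda_P\|_{\mathcal D}\le C\Lambda\epsilon\|\psi\|_{C^m}.\tag{7}$$
These bounds can be integrated in $P$ or $z$, by applying Fubini's theorem to each $h\in\mathcal D$. In particular, integration over parallel hyperplanes shows that $U\psi=T[\psi\,dx]$ is well defined and continuous for the $C^m$ norm.

Let $\phi_\epsilon$ be a standard mollifier on $\mathbb R^{d+1}$, supported in $B(0,\epsilon)$. The map $\Phi(x)=U(\phi_\epsilon(\cdot-x))$ is smooth on $B(0,3/2)$. By continuity of $U$, for $\psi\in C_c^\infty(B(0,1))$,
$$\int_P\psi\Phi=T[\phi_\epsilon*(\psi\lambda_P)].$$
Moreover, (7) gives $\|\phi_\epsilon*(\psi\lambda_P)-\psi\lambda_P\|_{\mathcal D}\le C\Lambda\epsilon\|\psi\|_{C^m}$. Set $\Psi=\chi\Phi$, with a fixed $\chi\in C_c^\infty(B(0,1))$ equal to $1$ on $B(0,1/2)$. The stated bound on $d_{\mathcal D}(\mu_{P,\psi},\mu_P)$ follows.

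For $P=\{x\cdot\theta=t\}$,
$$\partial_tR\Psi(\theta,t)=\int_P\partial_\theta\Psi=T\big[\phi_\epsilon*((\partial_\theta\chi)\lambda_P)\big]-T\big((\partial_\theta\phi_\epsilon)*(\chi\lambda_P)\big).$$
The first term has norm at most $C\Lambda$. Since $\partial_\theta\phi_\epsilon$ has integral zero, the measure in the second term equals
$$\int\partial_\theta\phi_\epsilon(z)\,\big(\tau_z(\chi\lambda_P)-\chi\lambda_P\big)\,dz .$$
By (7), its norm is at most $C\Lambda\epsilon\|\partial_\theta\phi_\epsilon\|_1\le C\Lambda$. ∎

## Appendix B. Proof of the local linearisation (Section 3.2.1)

In Sections B.1–B.4, which prove Proposition 7, $C$ is independent of $r$, while $C_r$ may depend on it. Let $\mathcal M,\mathcal N$ be the supports of $\mu,\nu$. Put $\sigma=\mu-\nu$, $W=W_q(\mu,\nu)$ and $H=\mathbb H(\mathcal M,\mathcal N)$. We choose $r\le1/16$ first and $t_0$ afterwards. By (G1), we may assume that $\mathcal M,\mathcal N,\mathcal M_0$ are within Hausdorff distance $r^2$ of each other.

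### B.1 Graph coordinates

Fix $i$ and omit it from the notation when possible. Take $x\in\mathcal M$ with $|x-x_i|\le r^2$, and a unit vector $e\in T_x\mathcal M$. By (G3), $x+re$ is within $Cr^2$ of $\mathcal M$, hence of $\mathcal M_0$. By (G2), it is within $Cr^2$ of $x_i+T_{x_i}\mathcal M_0$. So the angle between $T_x\mathcal M$ and $E$ is at most $Cr$. The same argument applies to $\mathcal N$.

By (G3) and the inverse function theorem, $\mathcal M$ and $\mathcal N$ coincide in $B(x_i,4r)$ with the graphs of maps $u,v:E\to E^\perp$. These maps have second derivatives bounded by $C$ on $\{|y|<5r\}$, and we extend them so that they are globally $\delta$-Lipschitz, with $\delta=Cr\le1/8$. Put $w=u-v$.

The measure $\chi\mu$ is the image of $F(y)\,dy$ under $y\mapsto(y,u(y))$, for a $C_r$-Lipschitz function $F$. Let $Y=\{y:|(y,u(y))|<2r\}$. For $y\in Y$, a point of $\mathcal N$ nearest to $(y,u(y))$ lies on the graph of $v$. Consequently
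$$\operatorname{dist}\big((y,u(y)),\mathcal N\big)\le|w(y)|\le2\operatorname{dist}\big((y,u(y)),\mathcal N\big).\tag{8}$$
In particular $|w|\le2H$ on $Y$. Since $\int\operatorname{dist}(x,\mathcal N)^q\,d\mu\le W^q$, we also have $\|w\|_{L^q(Y)}\le CW$.

### B.2 The upper bound on $S$

Let $\varphi\in C_c^\infty(E)$, $\|A\|\le1$, $f=\chi\cdot(\varphi\circ\pi_A)$ and $B=B(x_i,2r)$. By (3),
$$|f(x)-f(x')|\le C_r|x-x'|\,\big(\varphi^*(\pi_Ax)1_B(x)+\varphi^*(\pi_Ax')1_B(x')\big).$$
The maps $\mathrm{Id}+Au$ and $\mathrm{Id}+Av$ are bi-Lipschitz, so the images of $1_B\mu$ and $1_B\nu$ under $\pi_A$ have bounded densities. Integrating against an optimal coupling and using Hölder's inequality gives $n_A(\sigma)\le C_rW$.

### B.3 The distance between the supports

Let $Q=\mathrm{Id}+Av$, and define $\zeta$ by $\mathrm{Id}+\zeta=Q^{-1}\circ(\mathrm{Id}+Au)$. Then
$$\zeta(y)=Aw(y)-A\big(v(y+\zeta(y))-v(y)\big).$$
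It follows that $|\zeta|\le2|w|$, $|\zeta-Aw|\le2\delta|w|$ and $\operatorname{Lip}(\zeta)\le3\delta$.

Test $(\pi_A)_\#(\chi\sigma)$ against $\varphi\circ Q^{-1}$, and $(\pi_0)_\#(\chi\sigma)$ against $\varphi$. The two contributions of $\nu$ are equal. Subtracting gives
$$\Big|\int\big(\varphi(y+\zeta(y))-\varphi(y)\big)F(y)\,dy\Big|\le C(n_A+n_0)\|\varphi\|_{1,q'}.\tag{9}$$

For $0\le t\le1$, the map $Z_t=\mathrm{Id}+t\zeta$ is a bi-Lipschitz bijection with Jacobian $J_t=1+O(\delta)$. By a change of variables, the integral in (9) equals
$$\int\nabla\varphi\cdot FAw+\int_0^1\!\!\int(\nabla\varphi\circ Z_t)\cdot e_t\,dy\,dt,\qquad e_t=F\zeta-J_t\,(FAw)\circ Z_t .$$
We have $|w\circ Z_t-w|\le4\delta|w|$ and $|F\circ Z_t-F|\le C_r|w|$. If $F(Z_ty)\ne0$, then $|w(y)|\le4H$ and $|Z_ty-y|\le8H$, so $y\in Y$. Therefore
$$|e_t|\le C\delta|Fw|+C_r|w|^21_Y,$$
and (9) yields
$$\|\operatorname{div}(FAw)\|_{-1,q}\le C(n_A+n_0)+C\delta\|Fw\|_q+C_rHW.\tag{10}$$

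Any $f\in L^q$ supported in the unit ball satisfies Nečas's inequality $\|f\|_q\le C\sum_k\|\partial_kf\|_{-1,q}$. To see this, test $\nabla f$ against a fixed cutoff times $\nabla\Delta^{-1}\psi$, with $\psi$ supported in the ball, and use the Calderón–Zygmund estimate. Taking elementary matrices for $A$, we obtain
$$\|Fw\|_q\le C\max_{\|A\|\le1}\|\operatorname{div}(FAw)\|_{-1,q}\le C\int_{\|A\|\le1}\|\operatorname{div}(FAw)\|_{-1,q}\,dA .$$
The last step holds for every seminorm on a space of fixed finite dimension.

We now fix $r$ small enough to absorb the term $C\delta\|Fw\|_q$ in (10). This gives $\|F_iw_i\|_q\le CS(\sigma)+C_rHW$ for each $i$. On $\mathcal M$ we have $\sum_i\chi_i^q\ge1/C_r$, and the density of $\mu$ is bounded below. Hence, by (8),
$$\|\operatorname{dist}(\cdot,\mathcal N)\|_{L^q(\mu)}\le C_r\big(S(\sigma)+HW\big).\tag{11}$$

### B.4 The distance between the densities

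Let $\Pi_i(y,z)=(y,v_i(y))$ and $\mu'=\sum_i(\Pi_i)_\#(\chi_i\mu)$. By (8), $W_q(\mu,\mu')$ is at most twice the left side of (11). Moreover,
$$\mu'-\nu=\sum_i(\Pi_i)_\#(\chi_i\sigma).$$

Let $\varphi$ be smooth on $\mathbb R^p$, and subtract a constant so that $\int\varphi\,d\nu=0$. Let $\tilde\chi_i$ be a cutoff equal to $1$ on $B(x_i,2r)$ and supported in $B(x_i,3r)$. The integral of $\varphi$ against the $i$-th term is the integral of $y\mapsto(\tilde\chi_i\varphi)(y,v_i(y))$ against $(\pi_{i,0})_\#(\chi_i\sigma)$. By (G4),
$$\Big|\int\varphi\,d(\mu'-\nu)\Big|\le C_rS(\sigma)\,\|\nabla\varphi\|_{L^{q'}(\nu)}.$$
The Hahn–Banach theorem provides a vector field $V$ with $\mu'-\nu=-\operatorname{div}(V\nu)$ and $\|V\|_{L^q(\nu)}\le C_rS(\sigma)$.

We finish with the argument of Peyre (2018). The curve $\nu_t=(1-t)\nu+t\mu'$ solves the continuity equation with velocity $V_t=V\,d\nu/d\nu_t$, and
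$$\|V_t\|_{L^q(\nu_t)}\le(1-t)^{-1/q'}\|V\|_{L^q(\nu)}.$$
The $W_q$-length of a narrowly continuous solution is at most $\int_0^1\|V_t\|_{L^q(\nu_t)}dt$ (Ambrosio et al., 2008, Theorem 8.3.1). So $W_q(\mu',\nu)\le C_rS(\sigma)$.

Altogether $W\le C_rS(\sigma)+C_rHW$. By (G1), we can choose $t_0$ so that $C_rH\le1/2$. This proves Proposition 7. ∎

### B.5 Proof of Proposition 4

Let $t=t_0/5$, and let $(\mu_l)$ be a finite $t$-net of the totally bounded space $(\mathcal F,W_q)$. Let $T_l$ be the linear map whose $L^q$ norm is the seminorm $S$ built around $\mu_l$. Put
$$\vartheta_l(\mu)=\min\{1,\,(5-W_q(\mu,\mu_l)/t)_+\}.$$
Consider
$$\mu\longmapsto\big(\vartheta_l(\mu)\,T_l(\mu-\mu_l),\ W_q(\mu,\mu_l)\big)_l,$$
where the first entry is $0$ when $\vartheta_l(\mu)=0$. This map is Lipschitz by Proposition 7.

Given $\mu,\nu$, choose $l$ with $W_q(\mu,\mu_l)\le t$. If $W_q(\mu,\nu)\le3t$, then $\vartheta_l(\mu)=\vartheta_l(\nu)=1$, and the first entries differ by at least $cW_q(\mu,\nu)$. Otherwise the second entries differ by at least $W_q(\mu,\nu)-2t\ge W_q(\mu,\nu)/3$. ∎

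## Appendix C. Proofs of the global upper bounds (Sections 3.2.2 and 3.2.3)

Throughout, $\Gamma$ is an optimal coupling of $\mu$ and $\nu$ for $W_q$.

### C.1 Proof of Lemma 8

We refine the potential-theoretic proof of the projection theorem (Mattila, 1995, Chapter 9). For $x\in\mathcal M$, put
$$D^\mu_E(x)=\liminf_{h\to0}h^{-d}\mu\{x':|\pi_E(x'-x)|\le h\}.$$
We claim that
$$\int D_E^\mu(x)^{q-1}\,dE\le C\qquad\text{for every }x\in\mathcal M.\tag{12}$$

Treat $E$ as random. For a unit vector $e$, the variable $|\pi_Ee|^2$ has a Beta$(d/2,(p-d)/2)$ law, so $\mathbb P(|\pi_Ee|\le t)\le Ct^d$.

Let $s(E)$ be the smallest singular value of $\pi_E$ restricted to $T_x\mathcal M$. Realise $E$ as the row space of a standard Gaussian $d\times p$ matrix $\mathsf G$. The restriction of $\mathsf G$ to $T_x\mathcal M$ is a square Gaussian matrix whose smallest singular value is at most $\|\mathsf G\|s(E)$. That singular value is below $t$ with probability at most $Ct$, because some column must then lie within $\sqrt d\,t$ of the span of the others. Splitting according to whether $\|\mathsf G\|\le t^{-1/2}$ gives $\mathbb P(s(E)\le t)\le C\sqrt t$.

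Fix $h<1$. For $k\ge1$ with $2^{k-1}h\le2K$, let
$$X_k=h^{-d}\mu\{x':2^{k-1}h<|x'-x|\le2^kh,\ |\pi_E(x'-x)|\le h\}.$$
By (G1), the ball $|x'-x|\le h$ contributes at most $C$, and
$$\mathbb EX_k\le Ch^{-d}(2^kh)^d\,2^{-kd}=C.$$
If $X_k\ne0$, some unit secant has a projection of length at most $2^{1-k}$. By (G2), this secant is within $C2^kh$ of $T_x\mathcal M$. Hence $s(E)\le C(2^{-k}+2^kh)$. By Hölder's inequality,
$$\mathbb EX_k^{q-1}\le(\mathbb EX_k)^{q-1}\,\mathbb P(X_k\ne0)^{2-q}\le C(2^{-k}+2^kh)^{(2-q)/2}.$$
Since $q<2$, the sum over $k$ is bounded uniformly in $h$. Subadditivity of $t\mapsto t^{q-1}$ and Fatou's lemma prove (12).

For almost every $E$, it follows that $D_E^\mu$ is finite $\mu$-almost everywhere. By differentiation of measures (Mattila, 1995, Theorem 2.12), $(\pi_E)_\#\mu$ then has a density $\rho_E$, and $\rho_E\circ\pi_E$ is a constant multiple of $D_E^\mu$, $\mu$-almost everywhere. Hölder's inequality gives
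$$\int|x-x'|\,\varphi^*(\pi_Ex)\,d\Gamma\le\Big(\int|x-x'|^q\rho_E(\pi_Ex)^{q-1}\,d\Gamma\Big)^{1/q}\|\varphi^*\|_{q'}.$$
The same holds for $\nu$. By (3),
$$\|(\pi_E)_\#(\mu-\nu)\|_{-1,q}^q\le C\int|x-x'|^q\big(D_E^\mu(x)^{q-1}+D_E^\nu(x')^{q-1}\big)\,d\Gamma .$$
Integrate in $E$ and use (12). ∎

### C.2 Proof of Lemma 9

Assume $N=N_q(\sigma)<\infty$. For $\xi\in E$, testing against a cutoff times $e^{-i\xi\cdot y}$ gives
$$|\hat\sigma(\xi)|\le C(1+|\xi|)\,\|(\pi_E)_\#\sigma\|_{-1,q}.$$
So the mean of $|\hat\sigma|$ on the sphere of radius $\tau$ is at most $C(1+\tau)N$, and $\int(1+|\xi|)^{-p-2}|\hat\sigma|\le CN$. Multiplying $\psi$ by a fixed cutoff and applying Fourier inversion proves the first inequality. In particular,
$$|\hat\sigma(\xi)|+|\widehat{\chi\sigma}(\xi)|\le C_\chi(1+|\xi|)^{p+2}N.\tag{13}$$

Let $\mathcal A_s$ be the set of $d\times p$ matrices with singular values in $(1/s,s)$. Each such matrix is the projection onto its row space followed by a uniformly bi-Lipschitz linear map. By rotation invariance, for fixed $s>1$,
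$$\int_{\mathcal A_s}\|A_\#\sigma\|_{-1,q}^q\,dA\asymp N_q(\sigma)^q.\tag{14}$$

Choose three smooth compactly supported cutoffs:

- $\vartheta$, supported in $\mathcal A_4$ and equal to $1$ on $\mathcal A_3$;
- $\vartheta_0$ on $\mathbb R^d$, equal to $1$ on the unit ball;
- $\vartheta_1$ on $\mathbb R^{d\times p}$, equal to $1$ on the ball of radius $K$.

With $(\Xi,\xi)$ dual to $(A,y)\in\mathbb R^{d\times p}\times\mathbb R^d$, define
$$M(\Xi,\xi)=\chi\Big(-\frac{\Xi^\top\xi}{|\xi|^2}\Big)\,\vartheta_1\Big(\frac{\Xi}{|\xi|}\Big)\,\big(1-\vartheta_0(\xi)\big).$$
On its support, $|\xi|\ge1$ and $|\Xi|\le C|\xi|$. Its derivatives of order $k$ are therefore $O(|(\Xi,\xi)|^{-k})$. By Mikhlin's theorem, $M$ is an $L^q$ Fourier multiplier, and it commutes with $(1-\Delta_y)^{-1/2}$. Apply it to $\vartheta(A)A_\#\sigma$ and call the result $f_A$. By (14),
$$\int\|f_A\|_{-1,q}^q\,dA\le C_\chi N^q .$$

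Let $k_\xi$ be the inverse Fourier transform of $M(\cdot,\xi)$. For every $l$, we have $|k_\xi(B)|\le C_{\chi,l}|\xi|^{dp}(1+|\xi||B|)^{-l}$, and
$$\hat f_A(\xi)=\int k_\xi(B)\,\vartheta(A-B)\,\hat\sigma\big((A-B)^\top\xi\big)\,dB .$$
For $|x|\le K$, the multiplier satisfies $M(-\xi x^\top,\xi)=\chi(x)(1-\vartheta_0(\xi))$. Without the factor $\vartheta$, the last integral would therefore equal $(1-\vartheta_0(\xi))\,\widehat{\chi\sigma}(A^\top\xi)$.

If $A\in\mathcal A_2$, then $\vartheta(A-B)\ne1$ forces $\|B\|\ge1/6$. Using (13) and a large $l$, we get
$$\big|\widehat{\chi\sigma}(A^\top\xi)-\hat f_A(\xi)\big|\le C_\chi N(1+|\xi|)^{-d}.$$
Hence $\|A_\#(\chi\sigma)-f_A\|_2\le C_\chi N$. The measure $A_\#(\chi\sigma)$ is supported in $B(0,2K)$. Multiplying by a cutoff equal to $1$ on that ball, and using $q\le2$, gives
$$\|A_\#(\chi\sigma)\|_{-1,q}\le C\|f_A\|_{-1,q}+C_\chi N .$$
Take $q$-th powers, integrate over $\mathcal A_2$, and apply (14) to $\chi\sigma$. ∎

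### C.3 Proof of Lemma 10

Let $\sigma=\mu-\nu$ and $h=2^{-j}$. By (G1), the probability densities $\mu*\varrho_j$ and $\nu*\varrho_j$ are bounded by $Ch^{d-p}$. This gives $b_j\le Ch$. Next,
$$|\sigma*\varrho_j(z)|\le Ch^{-p-1}\int|x-x'|\big(1_{|x-z|\le h}+1_{|x'-z|\le h}\big)\,d\Gamma .$$
Hölder's inequality, (G1) and integration in $z$ give
$$\|\sigma*\varrho_j\|_q^q\le Ch^{-q(p+1)+d(q-1)+p}\,W_q^q,$$
that is, $b_j\le CW_q$.

For the last inequality, mollification gives $W_1\le2^{1-j}+C_jb_j$ for every $j$. This settles the case $W_q>t_0$. Otherwise we use Proposition 7 with $\mu_0=\nu$, and it suffices to bound each $n_{i,A}(\sigma)$.

Let $\varphi\in C_c^\infty(E_i)$ and $f=\chi_i\cdot(\varphi\circ\pi_{i,A})$. Telescoping the sequence $\varrho_j*\varrho_j$ gives
$$\int f\,d\sigma=\int(f*\varrho_0)(\sigma*\varrho_0)+\sum_{j\ge0}\int\big(f*(\varrho_{j+1}-\varrho_j)\big)\big(\sigma*(\varrho_{j+1}+\varrho_j)\big).\tag{15}$$
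The first term is at most $C\|\varphi\|_{q'}b_0$. The $j$-th integrand is supported in the set $V_j$ of points within distance $h$ of both $B(x_i,r)$ and $\mathcal M\cup\mathcal N$.

Each fibre of $\pi_{i,A}$ meets $V_j$ in volume at most $Ch^{p-d}$. For $h\le r$, this follows from the $1/8$-Lipschitz graph description in Section B.1. For $h>r$, it follows from the boundedness of $V_j$. Thus, for any function $\psi$ on $E_i$,
$$\|\psi\circ\pi_{i,A}\|_{L^{q'}(V_j)}\le Ch^{(p-d)/q'}\|\psi\|_{q'}.$$

Since $\varrho$ is even, $f*\varrho_j-f$ is half an average of symmetric second differences of $f$. Put
$$a_j=2^j\sup_{|y|\le2^{1-j}}\|\varphi(\cdot+y)+\varphi(\cdot-y)-2\varphi\|_{q'}.$$
The product rule for second differences gives
$$\|f*(\varrho_{j+1}-\varrho_j)\|_{L^{q'}(V_j)}\le Ch^{1+(p-d)/q'}\big(a_j+h\|\varphi\|_{1,q'}\big).$$
For $1<q'\le2$, the embedding $W^{1,q'}\subset B^1_{q',2}$ (Stein, 1970, Chapter V, Theorem 5) states that $\sum_ja_j^2\le C\|\varphi\|_{1,q'}^2$. Apply Hölder's inequality to each term of (15), then the Cauchy–Schwarz inequality in $j$:
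$$\Big|\int f\,d\sigma\Big|\le C\|\varphi\|_{1,q'}\Big(\sum_jb_j^2\Big)^{1/2}.$$
This bounds $n_{i,A}(\sigma)$ by $C(\sum_jb_j^2)^{1/2}$, and Proposition 7 concludes the proof. ∎
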